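# Quasi-cores in matching markets with one second job

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the worker-quasi-core and the firm-quasi-core when choice functions are substitutable and consistent. In many-to-one markets, their individually rational parts coincide with the quasi-stable sets, so membership has short certificates. We show that this fails once a single worker may hold two jobs. With two firms and $n$ workers, decentralized verification of membership then needs $\Theta(2^n/\sqrt n)$ bits in the worst case, and deciding membership is coNP-complete. In contrast, the individually rational Blair core can be recognized in polynomial time with one extra job, and needs exponentially many bits with two. We also characterize the pairs of posets formed by the individually rational worker-quasi-core and the worker-quasi-stable set above the worker-optimal stable matching. The first can be any finite poset with a least element.

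## 1 Introduction

In this paper, we ask how far the characterizations of the quasi-cores obtained by Guiñazú, Juarez, Neme and Oviedo (2024) extend beyond the many-to-one model. We prove a lower bound and a realization theorem which show that their main consequences are lost as soon as one worker may take a second job. Throughout, choice functions are substitutable and consistent, and agents compare sets of partners by the order of Blair (1988).

A matching lies in the *worker-quasi-core* if no dominating coalition contains a worker who gives up a job. It lies in the *firm-quasi-core* if no such coalition contains a firm that dismisses an employee. For many-to-one markets, Guiñazú et al. (2024) show that the individually rational members of these sets are exactly the worker-quasi-stable and the firm-quasi-stable matchings. Membership can therefore be certified by announcing one bit for each firm-worker pair. The sets also inherit the lattice structure of quasi-stable matchings (see Wu and Roth, 2018; Bonifacio et al., 2022, 2024).

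For many-to-many markets, they prove that quasi-stable matchings still belong to the corresponding quasi-core, and that the inclusion can be strict. This leaves two possibilities open. Some other condition with short certificates might describe the quasi-core, and its individually rational part might still be a lattice. We rule out both.

We measure the distance from the many-to-one model by the number of *extra jobs*, which is the sum of the workers' quotas minus the number of workers. We measure the complexity of a characterization by the length of a public message that each agent checks against her own choice function. The message may contain prices, cutoffs, budget sets or anything else.

With two firms, $n$ workers and one extra job, some matching requires messages of $\binom{n-3}{\lfloor (n-3)/2\rfloor}$ bits for either quasi-core (Theorem 1). Up to a factor $16+o(1)$, this is the cost of revealing all choice functions in full. An exponential bound persists when firms hire greedily under matroid constraints, and membership is coNP-complete when the matroids are graphic (Theorem 2). The core has a different threshold (Theorem 3). For individually rational matchings, the worst-case message lengths are as follows.

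| Extra jobs allowed | Quasi-stable sets | Core | Quasi-cores |
|---|---|---|---|
| none | polynomial | polynomial | polynomial |
| one | polynomial | **polynomial** | **exponential** |
| two or more | polynomial | **exponential** | **exponential** |

Our last theorem concerns order structure. Consider the matchings that are above the worker-optimal stable matching in the firms' Blair order. Among them, the individually rational worker-quasi-core forms a poset $P$, and the worker-quasi-stable matchings form a subset $Q$. We show that a pair $(P,Q)$ arises if and only if $Q$ contains a least element of $P$ and any two elements of $Q$ have a join in $P$ that lies in $Q$ (Theorem 4). Three firms and one extra job always suffice.

The closest complexity result is due to Biró and Csáji (2022). They show that membership in the strong core is coNP-complete under lexicographic preferences. Their dominance relation is not Blair's, and their markets have many agents with several partners on both sides. We borrow their device of enlarging coalitions through links that nobody will drop. Fleiner et al. (2018) prove an exponential query bound for verifying stability in trading networks. Our notion of verification is that of Segal (2007), also used for marriage markets by Gonczarowski et al. (2019). Our counting argument adapts the one of Nisan and Segal (2006) for combinatorial auctions.

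On the structural side, En and Faenza (2025) answer a question of Blair by showing that every finite lattice is a lattice of stable matchings. That statement corresponds to the case $P=Q$ of Theorem 4. Our contribution is the case $P\neq Q$.

The rest of the paper has four parts. Section 2 presents the model and two lemmas on domination. Section 3 contains the results on verification, and Section 4 the result on order structure. Section 5 concludes.

## 2 Preliminaries

A **market** consists of finite disjoint sets $F$ of firms and $W$ of workers. Each agent $i$ has a choice function $C_i$, with $C_i(T)\subseteq T$, on the subsets of the other side. We assume:

- **Substitutability:** $C_i(T)\cap T'\subseteq C_i(T')$ whenever $T'\subseteq T$.
- **Consistency:** $C_i(T')=C_i(T)$ whenever $C_i(T)\subseteq T'\subseteq T$.

These imply **path independence**, $C_i(T\cup T')=C_i(C_i(T)\cup T')$. Agent $i$ **rejects** $j$ from $T$ if $j\in T\setminus C_i(T)$. The **law of aggregate demand** holds if $|C_i(T')|\le |C_i(T)|$ whenever $T'\subseteq T$.

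Worker $w$ has **quota** $q_w\ge1$ if $|C_w(T)|\le q_w$ for all $T$. The number of **extra jobs** is $\sum_w(q_w-1)$. Markets with no extra jobs are the many-to-one markets. We write, for instance, $w: f>g$ for a worker with quota one who ranks $f$ above $g$ and finds all other firms unacceptable.

We will describe firms by conditions on $T$ under which given workers are rejected from $T$. It is understood that no other rejections occur. If the conditions are preserved when $T$ grows, the choice function is substitutable. If deleting a rejected worker from $T$ never changes whether a condition holds, it is consistent. The latter is automatic when the conditions involve only workers whom the firm never rejects.

A **matching** $\mu$ is a set of firm-worker links, and $\mu(i)$ is the set of partners of $i$. It is **individually rational** if $C_i(\mu(i))=\mu(i)$ for all $i$. An unlinked pair $(f,w)$ **blocks** $\mu$ if $w\in C_f(\mu(f)\cup\{w\})$ and $f\in C_w(\mu(w)\cup\{f\})$. An individually rational matching without blocking pairs is **stable**. Let $\mathcal I$ and $\mathcal S$ denote the individually rational and the stable matchings.

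Write $T\succeq_iT'$ if $T=C_i(T\cup T')$, and $\mu\succeq_F\mu'$ if $\mu(f)\succeq_f\mu'(f)$ for every firm. The relation $\succeq_F$ is a partial order on $\mathcal I$. Blair (1988) shows that $(\mathcal S,\succeq_F)$ is a non-empty lattice. Its least element is the worker-optimal stable matching $\mu_W$.

**Definition 1.** A matching $\mu'$ **dominates** $\mu$ via a coalition $S$ if $\mu'(i)\subseteq S$ and $\mu'(i)\succeq_i\mu(i)$ for all $i\in S$, and $\mu'(i)\ne\mu(i)$ for some $i\in S$.

The **core** $\mathcal C$ consists of the undominated matchings. This is the Blair core (see Echenique and Oviedo, 2006). The next two definitions follow Guiñazú et al. (2024).

**Definition 2.** A matching $\mu$ is in the **worker-quasi-core** $\mathcal C^{QW}$ if, whenever $\mu'$ dominates $\mu$ via $S$, every worker $w\in S$ satisfies $\mu(w)\subseteq\mu'(w)$.

**Definition 3.** Let $F_w^\mu=\{f: w\in C_f(\mu(f)\cup\{w\})\}$. A matching $\mu\in\mathcal I$ is **worker-quasi-stable** if $\mu(w)\subseteq C_w(\mu(w)\cup K)$ for all $w\in W$ and $K\subseteq F_w^\mu$. The set of such matchings is $\mathcal{QW}$.

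Exchanging the two sides defines $\mathcal C^{QF}$ and $\mathcal{QF}$. Guiñazú et al. (2024, Theorems 1–3) prove
$$\mathcal{QW}\subseteq\mathcal I\cap\mathcal C^{QW}\qquad\text{and}\qquad \mathcal{QF}\subseteq\mathcal I\cap\mathcal C^{QF},\tag{1}$$
with equality in many-to-one markets. We also have $\mathcal C\subseteq\mathcal C^{QW}$ and $\mathcal S\subseteq\mathcal{QW}$.

The first lemma collects the facts about domination that we use repeatedly.

**Lemma 1.** *Let $\mu\in\mathcal I$, let $\mu'$ dominate $\mu$ via $S$, and let $i\in S$.*

*(i) If $j\in\mu'(i)\setminus\mu(i)$, then $i$ and $j$ form a blocking pair of $\mu$.*

*(ii) If $\mu'(i)\subseteq\mu(i)$, then $\mu'(i)=\mu(i)$. In particular, some firm in $S$ has a new employee.*

*(iii) If $j\in\mu(i)$ and $i$ never rejects $j$, then $j\in\mu'(i)$, and so $j\in S$.*

*(iv) If $i$ is a worker, then $|\mu'(i)|\le q_i$.*

*Proof.* We have $\mu'(i)=C_i(\mu(i)\cup\mu'(i))$, which gives (iii) and (iv). Together with individual rationality, it gives (ii). In (i), $j$ also belongs to $S$, and we apply substitutability to both agents. ∎

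In particular, $\mathcal S\subseteq\mathcal I\cap\mathcal C$.

Call an unlinked pair $(f,w)$ **internal** at $\mu$ if some worker other than $w$ works both for $f$ and for an employer of $w$. With one extra job, only internal blocking pairs can fail to produce a domination.

**Lemma 2.** *Suppose that there is at most one extra job. Let $\mu\in\mathcal I$, and let $(f,w)$ be a blocking pair that is not internal. Then some $\mu'$ with $\mu'(w)=C_w(\mu(w)\cup\{f\})$ dominates $\mu$ via a coalition containing $w$.*

*Proof.* View $\mu$ as a bipartite graph. At most one worker has degree greater than one, so $\mu$ is a forest. For the same reason, a path from $f$ to $w$ would have the form $f,s,g,w$, and the pair would be internal. Hence adding the link $fw$ leaves a forest.

From this forest, delete the links that $f$ rejects from $\mu(f)\cup\{w\}$ and those that $w$ rejects from $\mu(w)\cup\{f\}$. Call the result $\mu'$. The link $fw$ survives. Let $S$ be its connected component in $\mu'$.

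Since we started from a forest, the other endpoint of each deleted link lies outside $S$. Thus the members of $S\setminus\{f,w\}$ have the same partners as in $\mu$, while $f$ and $w$ strictly improve. ∎

The following example shows the mechanism behind all of our constructions.

**Example 1.** Let $F=\{f,g\}$ and $W=\{s,c\}$. The agents $f$, $g$ and $s$ reject nobody, and $c:f>g$. Let $\mu(f)=\{s\}$ and $\mu(g)=\{s,c\}$. The only blocking pair is $(f,c)$, and it shows that $\mu\notin\mathcal{QW}$.

By Lemma 1, a dominating coalition must form the link $fc$. It then contains $s$, and hence $g$. Firm $g$ keeps $c$, who would exceed her quota. Therefore $\mu\in\mathcal C\subseteq\mathcal C^{QW}$. ◇

## 3 Verification of the quasi-cores and the core

In this section, we bound the amount of information that a characterization must use. Subsection 3.1 treats the quasi-cores, Subsection 3.2 restricts firms to matroid constraints, and Subsection 3.3 treats the core.

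Fix $F$, $W$, a matching $\mu$ and a solution concept $\mathcal X$. A **domain** specifies a set $\mathcal D_i$ of possible choice functions for each agent $i$.

**Definition 4.** A **verification scheme** for "$\mu\in\mathcal X$" consists of a finite set $M$ of messages and, for each $m\in M$ and each agent $i$, a set $\mathcal D_i(m)\subseteq\mathcal D_i$. It must satisfy, for every market in the domain,
$$\mu\in\mathcal X\iff\text{there is } m\in M \text{ such that } C_i\in\mathcal D_i(m)\text{ for all } i.$$
The **cost** of verification is the least value of $\log_2|M|$ over all schemes.

Worker-quasi-stability costs at most $|F||W|$ bits. The message lists the sets $F_w^\mu$. Each firm checks its own entries and its individual rationality, and each worker checks her part of Definition 3. The same holds for firm-quasi-stability. By the equality case of (1), it also holds for the individually rational quasi-cores of many-to-one markets.

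A deterministic algorithm that decides membership with $t$ evaluations of choice functions gives a scheme of cost at most $t\max\{|F|,|W|\}$. Its messages are the lists of answers in accepting runs. Lower bounds on cost therefore apply to algorithms as well.

### 3.1 A lower bound for the quasi-cores

Write $N_k=\binom{k}{\lfloor k/2\rfloor}=\Theta(2^k/\sqrt k)$. Let $Z$ be a set with $k\ge2$ elements. By an **up-set** we mean a family of subsets of $Z$ that is closed under supersets, contains $Z$, and does not contain $\emptyset$. Up-sets $\mathcal U$ and $\mathcal V$ are **compatible** if there are disjoint sets $X\in\mathcal U$ and $Y\in\mathcal V$.

Let $\ell=\lfloor k/2\rfloor$, and fix a family $\mathcal H$ of $\ell$-element subsets of $Z$. For $\mathcal A\subseteq\mathcal H$, define the up-sets
$$\mathcal U_{\mathcal A}=\mathcal A\cup\{X:|X|>\ell\},\qquad \mathcal V_{\mathcal A}=\{Z\setminus X: X\in\mathcal H\setminus\mathcal A\}\cup\{Y:|Y|>k-\ell\}.$$
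The next lemma is a standard fooling-set argument.

**Lemma 3.** *Suppose that the domain contains a market for each pair $\mathcal A,\mathcal B\subseteq\mathcal H$, where $C_f$ depends only on $\mathcal A$, $C_g$ depends only on $\mathcal B$, and all other choice functions are fixed. Suppose that in this market $\mu\in\mathcal X$ if and only if $\mathcal U_{\mathcal A}$ and $\mathcal V_{\mathcal B}$ are not compatible. Then verifying $\mu\in\mathcal X$ costs at least $|\mathcal H|$ bits.*

*Proof.* Disjoint sets $X\in\mathcal U_{\mathcal A}$ and $Y\in\mathcal V_{\mathcal B}$ must be complementary, with $|X|=\ell$. Such sets exist exactly when $\mathcal A\setminus\mathcal B\neq\emptyset$. Hence $\mu\in\mathcal X$ in market $(\mathcal A,\mathcal B)$ if and only if $\mathcal A\subseteq\mathcal B$.

For each $\mathcal A$, choose a message $m_{\mathcal A}$ that all agents accept in market $(\mathcal A,\mathcal A)$. If $m_{\mathcal A}=m_{\mathcal B}$, all agents also accept this message in $(\mathcal A,\mathcal B)$ and in $(\mathcal B,\mathcal A)$, so $\mathcal A=\mathcal B$. Thus there are at least $2^{|\mathcal H|}$ messages. ∎

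We now encode compatibility in a market. Let $F=\{f,g\}$ and $W=\{s,a,b\}\cup Z$. Worker $s$ rejects nobody, and
$$a:g>f,\qquad b:f>g,\qquad z:f>g\quad(z\in Z).$$
There is one extra job. We call this a **$(\mathcal U,\mathcal V)$-market** if the firms' choice functions satisfy:

- $f$ never rejects $s$ or $b$, and it rejects $a$ from $T\ni a$ if and only if $b\in T$ and $T\cap Z\in\mathcal U$;
- $g$ never rejects $s$ or $a$, and it rejects $b$ from $T\ni b$ if and only if $a\in T$ and $T\cap Z\in\mathcal V$.

In this definition, the firms may also reject members of $Z$. The matching given by $\mu(f)=\{s,a\}$ and $\mu(g)=\{s,b\}$ is individually rational.

**Lemma 4.** *In a $(\mathcal U,\mathcal V)$-market, the following are equivalent: (a) $\mathcal U$ and $\mathcal V$ are compatible; (b) $\mu\notin\mathcal C^{QW}$; (c) $\mu\notin\mathcal C^{QF}$.*

*Proof.* Assume (a), and take disjoint $X\in\mathcal U$ and $Y\in\mathcal V$. Let
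$$\mu'(f)=C_f(\{s,a,b\}\cup X),\qquad\mu'(g)=C_g(\{s,a,b\}\cup Y).$$
Under $\mu'$, worker $s$ keeps both jobs, $a$ moves to $g$, and $b$ moves to $f$. Each member of $Z$ has at most one job. By consistency, $\mu'\succeq_F\mu$. Hence $\mu'$ dominates $\mu$ via $F\cup W$. The link $fa$ is lost, so (b) and (c) hold.

Conversely, assume (b) or (c). Then some $\mu'$ dominates $\mu$ via a coalition $S$ in which a member loses a link. By Lemma 1(iii), that link is $fa$ or $gb$. The two cases are handled in the same way, so suppose that it is $fa$.

Either $f\in S$ or $a\in S$. In the second case, $a$ has a new employer by Lemma 1(ii), so $g\in S$. Thus $S$ contains a firm. By Lemma 1(iii), it contains $s$ and both firms.

Now $f$ rejects $a$ from $\mu(f)\cup\mu'(f)$. Therefore $b\in\mu'(f)$ and $\mu'(f)\cap Z\in\mathcal U$. By Lemma 1(iv), $b\notin\mu'(g)$. So $g$ rejects $b$ from $\mu(g)\cup\mu'(g)$, and $\mu'(g)\cap Z\in\mathcal V$. These two subsets of $Z$ are disjoint, again by Lemma 1(iv). ∎

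We can now state our first result.

**Theorem 1.** *Let $|F|=2$ and $|W|=n\ge5$.*

*(i) Consider the domain in which one given worker has quota two and the others have quota one. There is a matching $\mu$ such that verifying $\mu\in\mathcal I\cap\mathcal C^{QW}$ costs at least $N_{n-3}$ bits, and so does verifying $\mu\in\mathcal I\cap\mathcal C^{QF}$. This remains true with fixed choice functions for the workers and with firms that satisfy the law of aggregate demand.*

*(ii) For every matching and every domain, both verifications cost at most $(2+o(1))N_n=(16+o(1))N_{n-3}$ bits.*

*Proof.* (i) Let $k=n-3$, and use the $(\mathcal U,\mathcal V)$-markets in which the firms never reject members of $Z$. Each firm then rejects at most one worker from any set, so the law of aggregate demand holds. Apply Lemmas 3 and 4, taking for $\mathcal H$ the family of all $\ell$-element subsets of $Z$.

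(ii) Let the message reveal every choice function. The workers need $O(n)$ bits in total. For a firm, we use the associated closure operator (see Koshevoy, 1999),
$$\operatorname{cl}(T)=T\cup\{w: w\notin C_f(T\cup\{w\})\}.$$
It is monotone by substitutability. Substitutability and consistency give $C_f(\operatorname{cl}(T))=C_f(T)$, so it is idempotent by path independence. It determines $C_f$, because $C_f(T)=\{w\in T:w\notin\operatorname{cl}(T\setminus\{w\})\}$.

The number of closure operators on an $n$-element set is $2^{(1+o(1))N_n}$ (Alekseev, 1989; see also Pippenger, 1998). Hence each firm needs at most $(1+o(1))N_n$ bits. ∎

### 3.2 Firms with matroid constraints

The obstruction also appears for a standard class of firms. Given a matroid on $W$ and a ranking of $W$, the **greedy** choice function rejects $w$ from $T$ exactly when $w$ is spanned by the higher-ranked members of $T$. It is substitutable and consistent (see Fleiner, 2003).

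**Theorem 2.** *Consider markets with two firms, $n\geq5$ workers and one extra job, in which both firms have greedy choice functions. Let $\mathcal X$ be $\mathcal I\cap\mathcal C^{QW}$ or $\mathcal I\cap\mathcal C^{QF}$.*

*(i) For some matching $\mu$, verifying $\mu\in\mathcal X$ costs at least $N_{n-3}/(n-3)$ bits.*

*(ii) If both matroids are graphic and are given by multigraphs with edge set $W$, deciding whether a given matching belongs to $\mathcal X$ is coNP-complete.*

*Proof.* Say that a matroid on $Z\cup\{a\}$ *represents* $\mathcal U$ if $\mathcal U$ is the family of subsets of $Z$ that span $a$. Given such a matroid, add $b$ in series with $a$, which means adding $b$ to every circuit that contains $a$. Then add $s$ as an element that lies in no circuit. Rank $b$ first and $a$ last.

The resulting greedy choice function never rejects $b$ or $s$. It rejects $a$ from $T$ exactly when $T$ contains a circuit through $a$, that is, when $b\in T$ and $T\cap Z\in\mathcal U$. Doing the same for $g$, with $a$ and $b$ exchanged, gives a $(\mathcal U,\mathcal V)$-market. Graphic matroids remain graphic, since we only subdivide an edge and add a pendant edge.

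(i) Let $Z=\{1,\dots,k\}$ with $k=n-3$. Following Graham and Sloane (1980), classify the $\ell$-element subsets by their sum modulo $k$, and let $\mathcal H$ be a largest class. Then $|\mathcal H|\ge N_k/k$, and no two members of $\mathcal H$ differ by the exchange of a single element.

We use the construction of sparse paving matroids (Knuth, 1974). Let $\mathcal K$ be a family of $r$-element subsets of a set with more than $r$ elements, no two of which differ by a single exchange. Then the $r$-element subsets outside $\mathcal K$ are the bases of a matroid, in which all smaller sets are independent.

Apply this to $Z\cup\{a\}$, with $r=\ell+1$ and $\mathcal K=\{X\cup\{a\}:X\in\mathcal A\}$. A set $X\subseteq Z$ with $|X|<\ell$ does not span $a$. One with $|X|=\ell$ spans $a$ exactly when $X\in\mathcal A$. One with $|X|>\ell$ contains a basis. So this matroid represents $\mathcal U_{\mathcal A}$.

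The same construction, applied to the complements of the members of $\mathcal H\setminus\mathcal B$, represents $\mathcal V_{\mathcal B}$. Lemmas 3 and 4 give the bound.

(ii) Non-membership is certified by a violation of individual rationality or by a pair $(\mu',S)$, so the problem is in coNP.

For hardness, take a formula in conjunctive normal form with non-empty clauses. By adding clauses $x\vee\neg x$, we may assume that each variable occurs with both signs. Let $Z$ be the set of occurrences of literals. We build two multigraphs with edge set $Z$, each consisting of blocks joined in series.

- The first has one block for each variable. The block consists of two parallel paths, formed by the positive and the negative occurrences of the variable.
- The second has one block for each clause. The block consists of the occurrences in that clause, as parallel edges.

Let $\mathcal U$ and $\mathcal V$ be the families of edge sets that connect the two ends of the first and the second graph, respectively. Adding an edge between the ends gives graphic matroids that represent $\mathcal U$ and $\mathcal V$.

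Under a satisfying assignment, the false occurrences form a member of $\mathcal U$ and the true ones form a member of $\mathcal V$. Conversely, let $X\in\mathcal U$ and $Y\in\mathcal V$ be disjoint. For each variable, choose a literal all of whose occurrences lie in $X$, and make it false. All occurrences in $Y$ are then true, and $Y$ meets every clause.

By Lemma 4, $\mu\in\mathcal X$ if and only if the formula is unsatisfiable. ∎

### 3.3 The threshold for the core

The markets of Lemma 4 are difficult because the two firms must divide the unemployed workers between them. With one extra job, this issue does not arise for the core: by Lemma 2, a blocking pair with an unemployed worker already excludes a matching. The next theorem shows that the core becomes difficult exactly one job later.

**Theorem 3.**

*(i) In markets with at most one extra job, membership in $\mathcal I\cap\mathcal C$ can be decided in polynomial time, with $O(|F||W|)$ evaluations of choice functions.*

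*(ii) Let $k\ge2$. For some matching, verifying membership in $\mathcal I\cap\mathcal C$ costs at least $N_k$ bits in each of the following domains with two extra jobs:*

- *(a) two firms and $2k+2$ workers, two of whom have quota two;*
- *(b) three firms and $k+3$ workers, one of whom has quota three.*

*Proof.* (i) Check that $\mu$ is individually rational, and list its blocking pairs. If there are none, $\mu\in\mathcal C$. If one of them is not internal, $\mu\notin\mathcal C$ by Lemma 2.

In the remaining case, some worker $s$ has $\mu(s)=\{f,g\}$. There are sets $A\subseteq\mu(f)\setminus\{s\}$ and $B\subseteq\mu(g)\setminus\{s\}$ such that the blocking pairs are $(g,w)$ for $w\in A$ and $(f,w)$ for $w\in B$.

If $s\notin C_f(\mu(f)\cup B)$, then $f$ and the workers in $C_f(\mu(f)\cup B)$ form a dominating coalition. The same applies to $g$ and $A$. We may thus assume that $s$ is chosen in both cases. By substitutability, $s$ is also chosen when $A$ and $B$ are replaced by subsets.

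For $X\subseteq A$ and $Y\subseteq B$, define
$$\Phi(X,Y)=\big(A\setminus C_f(\mu(f)\cup Y),\ B\setminus C_g(\mu(g)\cup X)\big).$$
By substitutability, $\Phi$ is monotone for componentwise inclusion.

**Claim: $\mu$ is dominated if and only if $(X,Y)\subseteq\Phi(X,Y)$ for some $(X,Y)\ne(\emptyset,\emptyset)$.**

Suppose that $\mu'$ dominates $\mu$ via $S$. By Lemma 1(i) and (ii), $S$ contains $f$ or $g$. That firm keeps $s$, so $s\in S$. Since $s$ is in no blocking pair, she keeps both jobs, and $f,g\in S$. Let $X=\mu'(g)\setminus\mu(g)\subseteq A$ and $Y=\mu'(f)\setminus\mu(f)\subseteq B$. These sets are not both empty. By Lemma 1(iv), $X$ is disjoint from $\mu'(f)=C_f(\mu(f)\cup Y)$, and $Y$ is disjoint from $\mu'(g)=C_g(\mu(g)\cup X)$. Hence $(X,Y)\subseteq\Phi(X,Y)$.

Conversely, given such a pair, let $\mu'(f)=C_f(\mu(f)\cup Y)$ and $\mu'(g)=C_g(\mu(g)\cup X)$, and leave the other firms unmatched. Both sets contain $s$. Any other common member would lie in $X\cup Y$, which $(X,Y)\subseteq\Phi(X,Y)$ excludes. So each worker employed under $\mu'$ either keeps her assignment or moves to a firm that she prefers. Both firms weakly improve by consistency, and at least one changes its workforce. Thus $\mu'$ dominates $\mu$ via $\{f,g\}\cup\mu'(f)\cup\mu'(g)$, proving the claim.

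The iterates of $\Phi$ starting from $(A,B)$ decrease and reach a fixed point within $|W|$ steps. By monotonicity, each iterate contains every pair with $(X,Y)\subseteq\Phi(X,Y)$. Hence $\mu\in\mathcal C$ exactly when this fixed point is $(\emptyset,\emptyset)$.

(ii) In each domain, we construct an individually rational matching $\mu$ that is dominated exactly when two given up-sets $\mathcal U$ and $\mathcal V$ are compatible. Only $C_f$ depends on $\mathcal U$, and only $C_g$ depends on $\mathcal V$. Lemma 3, with all $\ell$-element sets, then gives the bound.

(a) Workers $s$ and $t$ reject nobody. For each $z\in Z$, there are workers $a_z:g>f$ and $b_z:f>g$. Write $\alpha(T)=\{z:a_z\in T\}$ and $\beta(T)=\{z:b_z\in T\}$. The rejections from a set $T$ are as follows.

- Firm $f$ rejects $a_z$ if $z\in\beta(T)$ and $\beta(T)\in\mathcal U$.
- Firm $g$ rejects $b_z$ if $z\in\alpha(T)$, and it rejects $t$ if $Z\setminus\alpha(T)\notin\mathcal V$.

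Under $\mu$, both firms employ $s$ and $t$, firm $f$ employs every $a_z$, and firm $g$ employs every $b_z$.

If $X\in\mathcal U$ and $Z\setminus X\in\mathcal V$, exchanging $a_z$ and $b_z$ for all $z\in X$ dominates $\mu$ via $F\cup W$.

Conversely, let $\mu'$ dominate $\mu$ via $S$. By Lemma 1, $S$ contains a firm, hence $s$, and hence both firms. Since $f$ never rejects $t$ and $t$ never rejects $g$, we have $t\in\mu'(g)$. Put $X=\beta(\mu'(f))$ and $X'=\alpha(\mu'(g))$. Then $Z\setminus X'\in\mathcal V$ and $X\cup X'\ne\emptyset$. If $z\in X$, then $g$ rejects $b_z$, so $z\in X'$. If $z\in X'$, then $f$ rejects $a_z$, so $z\in X$ and $X\in\mathcal U$. Therefore $X=X'\in\mathcal U$, and the up-sets are compatible.

(b) Let $F=\{f,g,h\}$ and $W=\{s,a,b\}\cup Z$. Worker $s$ rejects nobody, and
$$a:g>f,\qquad b:h>g,\qquad z:f>g>h\quad(z\in Z).$$
The rejections from a set $T$ are as follows.

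- Firm $f$ rejects $a$ if $T\cap Z\in\mathcal U$.
- Firm $g$ rejects $b$ if $a\in T$ and $T\cap Z\in\mathcal V$.
- Firm $h$ rejects all members of $Z$ if $b\in T$.

Let $\mu(f)=\{s,a\}$, $\mu(g)=\{s,b\}$ and $\mu(h)=\{s\}\cup Z$.

Given disjoint $X\in\mathcal U$ and $Y\in\mathcal V$, assign $\{s\}\cup X$ to $f$, $\{s,a\}\cup Y$ to $g$, and $\{s,b\}$ to $h$. This dominates $\mu$ via the firms and their employees.

Conversely, let $\mu'$ dominate $\mu$ via $S$. As before, $S$ contains all the firms. Some worker other than $s$ moves, and each worker who moves is rejected by her former firm. This gives three implications.

- If a member of $Z$ moves, then $b$ moves to $h$.
- If $b$ moves, then $a$ moves to $g$ and $\mu'(g)\cap Z\in\mathcal V$.
- If $a$ moves, then $\mu'(f)\cap Z\in\mathcal U$, so a member of $Z$ moves.

All three events therefore occur. The disjoint sets $\mu'(f)\cap Z$ and $\mu'(g)\cap Z$ show that the up-sets are compatible. ∎

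## 4 Order structure of the worker-quasi-core

In this section, we determine the possible shapes of the first inclusion in (1) above the worker-optimal stable matching. For a set $\mathcal X$ of matchings, let
$$\mathcal X_\uparrow=\{\mu\in\mathcal I\cap\mathcal X:\mu\succeq_F\mu_W\},$$
ordered by $\succeq_F$. We have $\mathcal S\subseteq\mathcal{QW}_\uparrow\subseteq\mathcal C^{QW}_\uparrow$. In many-to-one markets, the last two sets coincide and form a lattice.

**Theorem 4.** *Let $P$ be a finite poset and let $Q\subseteq P$. The following are equivalent.*

*(a) For some many-to-many market, there is an order isomorphism from $P$ to $\mathcal C^{QW}_\uparrow$ that maps $Q$ onto $\mathcal{QW}_\uparrow$.*

*(b) $P$ has a least element $0$, which belongs to $Q$. Moreover, any $p,q\in Q$ have a least upper bound $p\vee q$ in $P$, which belongs to $Q$.*

*(c) Statement (a) holds for a market with three firms, $4|P|+1$ workers and one extra job, in which also $\mathcal I\cap\mathcal C=\mathcal C^{QW}_\uparrow$ and $\mathcal S=\mathcal{QW}_\uparrow$.*

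Clearly (c) implies (a). We prove the other two implications in Subsections 4.1 and 4.2, and draw consequences in Subsection 4.3.

### 4.1 Necessity

*Proof that (a) implies (b).* The least element of $\mathcal C^{QW}_\uparrow$ is $\mu_W$, which is worker-quasi-stable.

Given $\mu,\mu'\in\mathcal{QW}_\uparrow$, define $\lambda(f)=C_f(\mu(f)\cup\mu'(f))$ for each firm. Bonifacio et al. (2024, Theorem 1) show that $\lambda\in\mathcal{QW}$. We include a short argument.

We have $C_f(\lambda(f))=\lambda(f)$. Path independence and substitutability then give
$$\lambda(w)\subseteq F_w^\lambda\subseteq F_w^\mu\cap F_w^{\mu'}.$$
Each firm in $\lambda(w)$ belongs to $\mu(w)\subseteq C_w(F_w^\mu)$ or to $\mu'(w)\subseteq C_w(F_w^{\mu'})$. By substitutability, it is chosen from $\lambda(w)\cup K$ for every $K\subseteq F_w^\lambda$, including $K=\emptyset$. Thus $\lambda\in\mathcal{QW}$.

By path independence, $\lambda$ is an upper bound of $\mu$ and $\mu'$. If $\nu$ is any upper bound of them, then
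$$C_f(\nu(f)\cup\lambda(f))=C_f(\nu(f)\cup\mu(f)\cup\mu'(f))=\nu(f)$$
for every firm. Hence $\lambda\in\mathcal{QW}_\uparrow$ is their least upper bound in $\mathcal C^{QW}_\uparrow$. ∎

### 4.2 Sufficiency

*Proof that (b) implies (c).* We start from the usual representation of a poset by sets. For $p\in P$, let
$$\varphi(p)=\{u\in P:p\not\le u\},\qquad \psi(p)=\begin{cases}\varphi(p)&\text{if }p\in Q,\\ \varphi(p)\cup\{p\}&\text{if }p\notin Q.\end{cases}$$
The following properties are immediate.

- $\varphi(0)=\psi(0)=\emptyset$, and $p\notin\varphi(p)$.
- $p\le r$ if and only if $\varphi(p)\subseteq\varphi(r)$.
- $p<r$ implies $\psi(p)\subseteq\varphi(r)$, so $\psi$ is monotone.
- $\varphi(p\vee q)=\varphi(p)\cup\varphi(q)$ for $p,q\in Q$.

**The market.** The firms are $f$, $g$ and $h$. One worker $s$ has $C_s(T)=T\cap\{f,g\}$. For each $u\in P$, there are four workers with quota one:
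$$x_u:\begin{cases}h>f&\text{if }u\in Q,\\ h>f>g&\text{if }u\notin Q,\end{cases}\qquad y_u:h>g,\qquad d_u:f>h,\qquad e_u:g>h.$$
We call the first choice of such a worker her **home**. Define
$$G_p=\{y_u:u\in\varphi(p)\}\cup\{x_u:u\in\psi(p)\setminus\varphi(p)\},\qquad\Sigma(T)=\{p\in P:G_p\subseteq T\}.$$
Thus $G_p$ contains $x_p$ exactly when $p\notin Q$, and it contains no other $x_u$. The rejections from a set $T$ are as follows.

- Firm $f$ rejects $d_u$ if $x_u\in T$.
- Firm $h$ rejects $y_u$ if $d_u\in T$, and it rejects $x_u$ if $e_u\in T$.
- Firm $g$ rejects $e_u$ if $u\in\psi(p)$ for some $p\in\Sigma(T)$, and it rejects $x_u$ if $u<p$ for some $p\in\Sigma(T)$.

All conditions are preserved when $T$ grows. Those of $f$ and $h$ involve only workers whom the firm never rejects. Those of $g$ depend only on the maximal elements of $\Sigma(T)$. Deleting $e_u$ does not change $\Sigma(T)$, and deleting a rejected $x_u$ removes at most the non-maximal element $u$. Hence all three choice functions are substitutable and consistent.

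For $r\in P$, let $\mu_r$ be the matching in which $s$ works for $f$ and $g$, and:

- for each $u\in\varphi(r)$, worker $x_u$ works for $f$, worker $y_u$ for $g$, and worker $d_u$ for $h$;
- for each $u\in\psi(r)$, worker $e_u$ works for $h$;
- if $r\notin Q$, worker $x_r$ works for $g$;
- every other worker is employed at her home.

We will use the following observation. Suppose that $G_r\subseteq T$ and $\{u:y_u\in T\}=\varphi(r)$. Then $r$ is the greatest element of $\Sigma(T)$, and so
$$C_g(T)=T\setminus\big(\{e_u:u\in\psi(r)\}\cup\{x_u:u<r\}\big).\tag{2}$$

**Claim 1: $\mu_r\in\mathcal I\cap\mathcal C$. It is stable if $r\in Q$, and it is not worker-quasi-stable if $r\notin Q$.**

By the rejection rules and (2), $\mu_r$ is individually rational. They also show that a worker employed away from home is rejected by her home when she is added to its workforce.

Worker $s$ holds both of her acceptable jobs. Every other worker has her first or second choice, except $x_r$ when $r\notin Q$. Hence $\mu_r$ is stable for $r\in Q$.

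For $r\notin Q$, the only blocking pair is $(f,x_r)$. Worker $x_r$ would leave $g$ for $f$, so $\mu_r\notin\mathcal{QW}$. By Lemma 1, a dominating coalition must form the link $fx_r$, and must then contain $s$ and $g$. Since $g$ is in no blocking pair, it keeps its workforce, including $x_r$. This contradicts Lemma 1(iv), proving the claim.

**Claim 2: $\mu_r\succeq_F\mu_p$ if and only if $p\le r$.**

Firm $f$ never rejects any $x_u$. So $\mu_r\succeq_F\mu_p$ implies $\varphi(p)\subseteq\varphi(r)$, that is, $p\le r$.

Conversely, let $p<r$. For $i\in\{f,h\}$, the set $\mu_p(i)\cup\mu_r(i)$ is obtained from $\mu_r(i)$ by adding workers whose home is $i$ and who are away from home under $\mu_r$. Firm $i$ rejects exactly these workers.

For $g$, the added workers are the $e_u$ with $u\in\psi(r)\setminus\psi(p)$, together with $x_p$ if $p\notin Q$. By (2), $g$ rejects exactly these. This proves the claim.

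**Claim 3: if $\nu\in\mathcal I\cap\mathcal C^{QW}$ and $\nu\succeq_F\mu_0$, then $\nu=\mu_r$ for some $r\in P$.**

Let $w\neq s$ be employed under $\nu$ away from her home $i$. Either her home or her employer is $h$, and $h$ does not employ $s$. Hence $(i,w)$ is not internal. If this pair blocked $\nu$, Lemma 2 would give a domination in which $w$ leaves her job. Therefore $i$ rejects $w$ from $\nu(i)\cup\{w\}$.

Put $\Sigma=\Sigma(\nu(g))$, and define
$$X=\{u:x_u\in\nu(f)\},\qquad X'=\{u:x_u\in\nu(g)\},\qquad Y=\{u:y_u\in\nu(g)\},$$
$$D=\{u:d_u\in\nu(h)\},\qquad E=\{u:e_u\in\nu(h)\}.$$
Individual rationality gives $X\cap X'=\emptyset$. Applying the preceding paragraph to the workers $y_u$, $d_u$, $x_u$ and $e_u$, in that order, gives
$$Y\subseteq D\subseteq X,\qquad X\cup X'\subseteq E\subseteq\bigcup_{p\in\Sigma}\psi(p).\tag{3}$$

We show that $\Sigma$ has a greatest element. It contains $0$, since $G_0=\emptyset$. If $\Sigma\subseteq Q$, it is closed under joins, because $G_{p\vee q}=G_p\cup G_q$ for $p,q\in Q$. It then has a greatest element.

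Otherwise, take $p\in\Sigma\setminus Q$. Then $p\in X'$, so $p\notin X$, and $p\notin Y$ by (3). Every $p'\in\Sigma$ satisfies $\varphi(p')\subseteq Y$. Hence $p\notin\varphi(p')$, which means that $p'\le p$. So $p$ is the greatest element.

Let $r$ be the greatest element of $\Sigma$. From $G_r\subseteq\nu(g)$ and (3), we obtain
$$\varphi(r)\subseteq Y\subseteq D\subseteq X,\qquad\psi(r)\setminus\varphi(r)\subseteq X',\qquad X\cup X'\subseteq E\subseteq\psi(r).$$
Since $X$ and $X'$ are disjoint, it follows that
$$X=Y=D=\varphi(r),\qquad X'=\psi(r)\setminus\varphi(r),\qquad E=\psi(r).$$
By individual rationality, these five sets describe all links of $\nu$ that are not links of $\mu_0$. Thus $\nu(i)\cup\mu_0(i)=\mu_r(i)\cup\mu_0(i)$ for every firm $i$. Both $\nu$ and $\mu_r$ are above $\mu_0$, so applying $C_i$ gives $\nu(i)=\mu_r(i)$. This proves the claim.

**Claim 4: every $\nu\in\mathcal I\cap\mathcal C$ satisfies $\nu\succeq_F\mu_0$.**

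Let $i$ be a firm and let $w\in\mu_0(i)\setminus\nu(i)$. The pair $(i,w)$ is not internal. This is clear if $w$ is unemployed. If $w=s$, it holds because no other worker has two jobs. In the remaining case, it holds as in Claim 3.

By Lemma 2, the pair does not block $\nu$. Since $w$ never rejects $i$, firm $i$ rejects $w$ from $\nu(i)\cup\{w\}$. Substitutability now gives $C_i(\nu(i)\cup\mu_0(i))\subseteq\nu(i)$, and consistency gives equality. This proves the claim.

By Claims 1–4,
$$\mathcal I\cap\mathcal C=\{\mu_r:r\in P\}=\{\nu\in\mathcal I\cap\mathcal C^{QW}:\nu\succeq_F\mu_0\},$$
and $r\mapsto\mu_r$ is an order isomorphism onto this set. Since $\mathcal S\subseteq\mathcal I\cap\mathcal C$ and $\mathcal S\subseteq\mathcal{QW}$, Claim 1 gives $\mathcal S=\{\mu_q:q\in Q\}$. Hence $\mu_W=\mu_0$, the displayed set is $\mathcal C^{QW}_\uparrow$, and $\mathcal{QW}_\uparrow=\mathcal S$. ∎

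### 4.3 Consequences

In a many-to-one market, no individually rational matching in the worker-quasi-core lies outside $\mathcal{QW}$. With one extra job, such matchings can form any finite pattern.

**Corollary 1.** *For every finite poset $R$, there is a market with three firms, one extra job and a unique stable matching, such that the members of $\mathcal I\cap\mathcal C^{QW}$ strictly above that matching form a poset isomorphic to $R$. All of them are in the core, and none is worker-quasi-stable.*

*Proof.* Add a least element $0$ to $R$, and apply Theorem 4 with $Q=\{0\}$. ∎

If $R$ consists of two incomparable elements, the corresponding matchings have no common upper bound anywhere in $\mathcal I\cap\mathcal C^{QW}$. Thus neither $\mathcal I\cap\mathcal C^{QW}$ nor $\mathcal I\cap\mathcal C$ need be a lattice under $\succeq_F$.

Finally, the number of firms in Theorem 4 cannot be reduced when $P\ne Q$.

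**Proposition 1.** *If $|F|\le2$, every individually rational matching $\nu\succeq_F\mu_W$ is worker-quasi-stable.*

*Proof.* Suppose that $\nu(w)\not\subseteq C_w(\nu(w)\cup K)$ for some worker $w$ and some $K\subseteq F_w^\nu$. Then $\nu(w)\ne\emptyset$ and $K\not\subseteq\nu(w)$. We may therefore write $F=\{f,g\}$, with $\nu(w)=\{g\}$ and $f\in F_w^\nu$.

Worker $w$ rejects $g$ from $\{f,g\}$ but not from $\{g\}$. By consistency, $C_w(\{f,g\})=\{f\}$, so $w$ never rejects $f$. By path independence,
$$w\in C_f(\nu(f)\cup\{w\})=C_f(\nu(f)\cup\mu_W(f)\cup\{w\}).$$
If $w\in\mu_W(f)$, the right-hand side equals $\nu(f)$, which does not contain $w$. Hence $w\notin\mu_W(f)$. Substitutability gives $w\in C_f(\mu_W(f)\cup\{w\})$, so $(f,w)$ blocks $\mu_W$, a contradiction. ∎

## 5 Concluding Remarks

The many-to-one characterizations of Guiñazú et al. (2024) give the individually rational quasi-cores short certificates and a lattice structure. We have shown that one extra job removes the short certificates for both quasi-cores, and the lattice structure for the worker-quasi-core. In both cases the cause is a shared employee, who forces two firms to enter dominating coalitions together.

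Setwise domination lets a coalition keep its links with outsiders, so this effect does not arise there. This is consistent with their result that worker-quasi-setwise stability coincides with worker-quasi-stability in all many-to-many markets.

Three questions are left open. Our lower bounds cover greedy choice under matroid constraints, but not responsive preferences with a bounded number of extra jobs. Theorem 1 is tight for two firms, and we have not determined how the cost grows with the number of firms. Finally, Theorem 4 describes the matchings above $\mu_W$, and it remains to determine which posets arise as the whole set $\mathcal I\cap\mathcal C^{QW}$.
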